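\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\def\i{\mathrm{i}}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\title{From one Fourier frequency to all: a necessary and sufficient condition for the convergence of discrete Fourier transforms across the $1/f$ boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine when the discrete Fourier transform of a time series has a nondegenerate limit distribution at the first Fourier frequencies. The series may be stationary or not: its increments are an arbitrary square-summable filter of weakly dependent innovations with finite variance. Such a limit exists, for some diverging normalization, if and only if the spectral distribution function of the increments varies regularly at zero with index $3-2d$, where $d\in(-1/2,3/2)$. Convergence of the first periodogram ordinate alone already forces this condition, and hence joint Gaussian convergence at any fixed number of frequencies. No value of $d$ is exceptional, and $1/f$ noise is included. This turns a limit theorem of Ould Haye and Philippe into a characterization. As an application, we extend their nonstationarity test and show how logarithmic factors in the spectrum change its level.
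\end{abstract}
\textbf{Keywords:} Long memory, nonstationarity, $1/f$ noise, discrete Fourier transform, periodogram, regular variation, Mercerian theorem.

\section{Introduction}
Under long memory, the periodogram ordinates at the frequencies $\lambda_j=2\pi j/n$, with $j$ fixed, are not asymptotically independent and exponential. Their behaviour was described by \citet{HB} and \citet{TH} for stationary processes whose spectral density follows a power law at zero. Nonstationary processes were considered by \citet{HR}.

\citet[Theorem 2.1]{OHP} obtained the joint Gaussian limit of the discrete Fourier transform (DFT) at $\lambda_1,\ldots,\lambda_s$ for every memory parameter $d\in(-1/2,3/2)$, including the boundary $d=1/2$ known as $1/f$ noise. They assume that the process, or its first difference, is a causal filter of i.i.d.\ innovations with four moments. The coefficients must be asymptotic to a power, or be absolutely summable with nonzero sum.

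All these results give sufficient conditions. Converse results are known for partial sums. \citet{Lam} derives regular variation of the normalization from convergence of all finite-dimensional distributions. \citet[Theorem 1.1]{DU} show that the variance of the partial sums of a stationary sequence is asymptotic to a multiple of $n^\gamma L(n)$, with $0<\gamma<2$ and $L$ slowly varying, if and only if the spectral mass of $[-x,x]$ is asymptotic to a multiple of $x^{2-\gamma}L(1/x)$. The case $d=1/2$ falls outside that range, both for the process and for its increments. For the DFT, \citet{Lah} gives a necessary and sufficient condition for asymptotic independence, but it bears on the frequencies and not on the spectrum. We know of no converse to the limit theorem at fixed Fourier frequencies.

In this paper we prove such a converse. Theorem~\ref{main} improves Theorem 2.1 of \citet{OHP} in three ways.
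\begin{enumerate}
\item The conditions on the coefficients are replaced by one spectral condition, which is both necessary and sufficient. The range $-1/2<d<3/2$, the normalization and the form of the limit become conclusions.
\item The condition already follows from convergence in distribution of the single ordinate $I_n(\lambda_1)$, with no regularity assumed of the normalization. It also follows from regular variation of $\E I_n(\lambda_1)$.
\item Two moments suffice, the innovations may be dependent, and the filter may be two-sided.
\end{enumerate}

Sufficiency is proved by adapting the arguments of \citet[Theorem 18.6.5]{IL}, \citet{Han} and \citet{PU}. The main work lies in necessity. Convergence in distribution tells us only that the ratio of the variances of the cosine and sine transforms converges. Deducing regular variation from such a ratio is a ratio Mercerian problem in the sense of \citet{BI99,BI00}. Like \citet{DU}, we pass to limits of rescaled spectral measures and solve a convolution equation. As usual in Mercerian theory, the obstacle is that a Mellin transform may have nonreal zeros, which produce log-periodic solutions. Non-uniqueness does occur for a closely related statistic, the Allan variance \citep{Gre}. We rule it out for the first Fourier coefficient by proving that the relevant ratio of Mellin transforms is real only on the real axis.

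The results are stated in Section~\ref{sec:main}. Section~\ref{sec:test} applies them to testing, and all proofs are given in Section~\ref{sec:proofs}.

\section{Main Results}\label{sec:main}
Let $\mathcal T$ be an invertible, ergodic, measure-preserving map of the probability space, and let $\mathcal F_t=\mathcal T^{-t}\mathcal F_0$ be an increasing filtration. The innovations are $\xi_t=\xi_0\circ\mathcal T^t$, where $\xi_0\in L^2(\mathcal F_0)$. With $P_t=\E(\cdot\,|\mathcal F_t)-\E(\cdot\,|\mathcal F_{t-1})$, we impose Hannan's condition and a positive long-run variance:
\begin{equation}\label{hannan}
\E(\xi_0|\mathcal F_{-\infty})=0,\qquad
\Lambda:=\sum_{i\ge0}\|P_0\xi_i\|_2<\infty,\qquad
\sigma:=\Big\|\sum_{i\ge0}P_0\xi_i\Big\|_2>0.
\end{equation}
Centred i.i.d.\ variables and stationary ergodic martingale differences satisfy \eqref{hannan} whenever their variance is finite and positive.

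We consider real processes $(X_t)_{t\ge0}$, with $X_0$ arbitrary, such that
\begin{equation}\label{model}
Y_t:=X_t-X_{t-1}=\sum_{j\in\mathbb Z}a_j\xi_{t-j},\qquad \sum_{j\in\mathbb Z}a_j^2<\infty,\qquad \E Y_1^2>0.
\end{equation}
This class contains both stationary and integrated linear processes. The sequence $(Y_t)$ has a spectral density $g$, and we put
\[
F(\lambda)=\int_0^\lambda g(x)\,dx,\qquad 0\le\lambda\le\pi .
\]
We say that $F$ is regularly varying at zero with index $\gamma$ if it is positive on $(0,\pi]$ and $F(u\lambda)/F(\lambda)\to u^\gamma$ as $\lambda\downarrow0$, for every $u>0$.

For fixed $s\ge1$, define the vector of DFTs and the periodogram by
\[
Z_n(s)=\bigg[\Big(\sum_{k=1}^nX_k\cos(k\lambda_j)\Big)_{j=1}^s,\ \Big(\sum_{k=1}^nX_k\sin(k\lambda_j)\Big)_{j=1}^s\bigg],
\qquad I_n(\lambda_j)=\frac1n\Big|\sum_{k=1}^nX_ke^{\i k\lambda_j}\Big|^2 .
\]
For $n>s$ they do not depend on $X_0$. Let
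\[
k_j^{(c)}(u)=\frac{\sin \pi u}{u^2-j^2},\qquad k_j^{(s)}(u)=\frac ju\,k_j^{(c)}(u),
\]
extended to $[0,\infty)$ by continuity. For $-1/2<d<3/2$, set
\begin{equation}\label{Omega}
\Omega(d)=\begin{pmatrix}\Omega^{(c)}(d)&0\\0&\Omega^{(s)}(d)\end{pmatrix},\qquad
\Omega^{(\bullet)}_{ij}(d)=\frac1{\pi^2}\int_0^\infty k_i^{(\bullet)}(u)k_j^{(\bullet)}(u)\,u^{2-2d}\,du,
\end{equation}
where $1\le i,j\le s$ and $\bullet$ stands for the cosine or the sine label. Each block is the Gram matrix of linearly independent functions, so $\Omega(d)$ is positive definite.

A first lemma reduces convergence in distribution to convergence of variances.

\begin{lem}\label{clt}
Assume \eqref{hannan} and \eqref{model}. Let $T_n=\sum_kp_{n,k}X_k$, where $(p_{n,k})_{k\in\mathbb Z}$ has finite support in $\{0,1,\ldots\}$ and
\[
\sum_kp_{n,k}=0,\qquad \sup_n\sum_k|p_{n,k}-p_{n,k-1}|<\infty .
\]
If $b_n\to\infty$ and $\Var(T_n)/b_n^2\to v\in[0,\infty)$, then $T_n/b_n\overset{d}{\to}\mathcal N(0,v)$.
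\end{lem}

The lemma also holds along subsequences and, by the Cram\'er--Wold device, for vectors of such sums. The next proposition is the analytic core of the paper. Write
\[
K_c=\big(k_1^{(c)}\big)^2,\qquad K_s=\big(k_1^{(s)}\big)^2,\qquad \rho(d)=\Omega_{11}^{(c)}(d)\big/\Omega_{11}^{(s)}(d).
\]

\begin{prop}\label{unique}
(i) The function $\rho$ is a decreasing bijection from $(-1/2,3/2)$ onto $(0,\infty)$.

\noindent(ii) Let $\theta\ne0$ be real. Let $\mu$ be a signed Radon measure on $(0,\infty)$ such that $\int(1+u^4)^{-1}|\mu|(du)<\infty$ and
\[
\int (K_c-\theta K_s)(ru)\,\mu(du)=0\qquad\text{for all }r>0 .
\]
If $\theta<0$, then $\mu=0$. If $\theta=\rho(d)>0$, then $\mu$ is a multiple of $u^{2-2d}du$.
\end{prop}

\begin{thm}\label{main}
Assume \eqref{hannan} and \eqref{model}. The following statements are equivalent.
\begin{enumerate}
\item[(i)] For some $b_n\to\infty$, $Z_n(1)/b_n$ converges in distribution to a law on $\mathbb R^2$ that is not carried by a line.
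\item[(ii)] For some $b_n\to\infty$, $nI_n(\lambda_1)/b_n^2$ converges in distribution, and the limit is not of the form $a\chi^2(1)$ with $a\ge0$.
\item[(iii)] The sequence $\E I_n(\lambda_1)$ is regularly varying with index $2d$, for some $d\in(-1/2,3/2)$.
\item[(iv)] $F$ is regularly varying at zero with index $3-2d$, for some $d\in(-1/2,3/2)$.
\end{enumerate}
When they hold, $d$ is the same in (iii) and (iv), and for every fixed $s\ge1$,
\begin{equation}\label{limit}
\frac{Z_n(s)}{B_n}\overset{d}{\longrightarrow}\mathcal N\big(0,\Omega(d)\big),\qquad B_n^2=\frac{3-2d}{2\pi^2}\,n^4F\Big(\frac{2\pi}n\Big).
\end{equation}
Moreover, in (i) and (ii) the ratio $b_n/B_n$ has a finite positive limit.
\end{thm}

\begin{remark}\rm
In particular, the normalization $n^{1/2+d}$ gives a nondegenerate limit if and only if $F(\lambda)\sim c\lambda^{3-2d}$ for some $c>0$. The processes of \citet{OHP} have this property. For $d=1/2$ it follows from their Proposition 2.1(ii), which gives $g(\lambda)\sim c_f\lambda$. For $d>1/2$, the partial sums of $Y$ have variance asymptotic to a multiple of $n^{2d-1}$. For $d<1/2$, those of $X$ have variance asymptotic to a multiple of $n^{2d+1}$. In both cases the theorem of \citet{DU} quoted above applies.
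\end{remark}

\begin{remark}\rm
Every nonzero spectral density $g$ arises in \eqref{model}, with i.i.d.\ innovations. Condition (iv) does not require $g$ to vary regularly: it holds for $g(\lambda)=\lambda^{2-2d}\sin^2(1/\lambda)$. In the other direction, $g(\lambda)=\lambda(2+\sin\log\lambda)$ gives $\Var(X_n-X_0)\sim8\log n$, as for $1/f$ noise. Yet
\[
F(\lambda)=\lambda^2\Big(1+\frac{2\sin\log\lambda-\cos\log\lambda}5\Big)
\]
is not regularly varying, so (i) and (ii) fail. Logarithmic growth of the variance is therefore not enough at the boundary.
\end{remark}

\section{Testing nonstationarity against stationarity}\label{sec:test}
Let $m=[\sqrt n\,]$ and
\[
\hat\sigma_n^2=\frac1n\sum_{k=1}^n(X_k-\bar X_n)^2,\qquad D_n=\frac1m\sum_{k=1}^m(X_k-X_{n-m+k}).
\]
\citet{OHP} introduce the statistic
\[
\tilde Q_n(s)=\frac1{\hat\sigma_n^2}\Big(D_n^2+\frac{\log n}n\sum_{j=1}^sI_n(\lambda_j)\Big).
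\]
They reject nonstationarity when it is below the $\alpha$-quantile of $Q_0+\sum_{i=1}^{2s}\psi_iQ_i$. Here the $Q_i$ are independent $\chi^2(1)$ variables and the $\psi_i$ are the eigenvalues of $\Omega(1/2)$. They write this matrix with the kernel $-\log|x-y|$; the two forms agree because $-\log|h|=\int_0^\infty(\cos2\pi uh-\cos2\pi u)\,du/u$.

\begin{prop}\label{test}
Assume \eqref{hannan} and \eqref{model}.
\begin{enumerate}
\item Under condition (iv) of Theorem~\ref{main}, $\tilde Q_n(s)\overset{P}{\to}0$ if $d<1/2$, and $\tilde Q_n(s)\overset{P}{\to}\infty$ if $d>1/2$.
\item If $g(\lambda)\sim c\lambda\log^\kappa(1/\lambda)$ as $\lambda\downarrow0$, with $c>0$ and $\kappa>-1$, then $\Var(X_n-X_0)\to\infty$ and
\[
\tilde Q_n(s)\overset{d}{\longrightarrow}(2-2^{-\kappa})\,Q_0+(\kappa+1)\sum_{i=1}^{2s}\psi_iQ_i .
\]
\end{enumerate}
\end{prop}

Part 1 and the case $\kappa=0$ show that the test keeps its consistency and its asymptotic level with two moments and dependent innovations. It is conservative for $\kappa>0$. For $-1<\kappa<0$ the process is still nonstationary, but the limiting rejection probability exceeds $\alpha$, and it tends to one as $\kappa\downarrow-1$.

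\section{Proofs}\label{sec:proofs}
The letter $C$ denotes a positive constant that may change from line to line.

\subsection{Proof of Lemma \ref{clt}}
\begin{proof}
For $c\in\ell^2(\mathbb Z)$, write $\|c\|$ for its norm and $\Delta c_k=c_k-c_{k-1}$. The variables $M_k=\sum_{i\ge0}P_k\xi_{k+i}$ are stationary ergodic martingale differences with variance $\sigma^2$. We have $\sum_kc_k\xi_k=\sum_{i\ge0}\sum_kc_{k+i}P_k\xi_{k+i}$, and the terms of each inner sum are orthogonal. Hence
\begin{equation}\label{mart}
\Big\|\sum_kc_k\xi_k\Big\|_2\le\Lambda\|c\|,\qquad
\Big\|\sum_kc_k(\xi_k-M_k)\Big\|_2\le\sum_{i\ge0}\|P_0\xi_i\|_2\min\big(2\|c\|,i\|\Delta c\|\big).
\end{equation}

With $z_{n,t}=\sum_{k\ge t}p_{n,k}$, we can write
\[
T_n=\sum_tz_{n,t}Y_t=\sum_kc_{n,k}\xi_k,\qquad c_{n,k}=\sum_tz_{n,t}a_{t-k}.
\]
Thus $T_n$ is centred, and we may assume $v>0$. Then $\|c_n\|\to\infty$ by \eqref{mart}. On the other hand, Young's inequality gives $\|\Delta^2c_n\|\le\|a\|\sum_k|\Delta p_{n,k}|\le C$. For $\gamma_n=c_n/\|c_n\|$, summation by parts and the Cauchy--Schwarz inequality yield
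\begin{equation}\label{flat}
\|\Delta\gamma_n\|^2\le\|\Delta^2\gamma_n\|\to0,\qquad
\sup_k\gamma_{n,k}^2\le\sum_k|\gamma_{n,k}^2-\gamma_{n,k-1}^2|\le2\|\Delta\gamma_n\|\to0 .
\end{equation}
By \eqref{mart} and dominated convergence, $T_n/\|c_n\|-\sum_k\gamma_{n,k}M_k\to0$ in $L^2$. In particular $\Var(T_n)\sim\sigma^2\|c_n\|^2$.

The array $(\gamma_{n,k}M_k)$ satisfies the Lindeberg condition by \eqref{flat}. Let $\zeta_k=\E(M_k^2|\mathcal F_{k-1})$. Replacing $\zeta_k$ by the average of $\zeta_{k+1},\ldots,\zeta_{k+l}$, we get
\[
\Big\|\sum_k\gamma_{n,k}^2\zeta_k-\sigma^2\Big\|_1\le2l\sigma^2\|\Delta\gamma_n\|+\Big\|\frac1l\sum_{i=1}^l\zeta_i-\sigma^2\Big\|_1 .
\]
Let $n\to\infty$ and then $l\to\infty$. By the ergodic theorem, the conditional variance converges to $\sigma^2$. We may truncate to finitely many $k$ with a vanishing $L^2$ error. The martingale central limit theorem \citep[Corollary 3.1]{HH} then gives $\sum_k\gamma_{n,k}M_k\overset{d}{\to}\mathcal N(0,\sigma^2)$, which proves the lemma.
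\end{proof}

\subsection{Proof of Proposition \ref{unique}}
\begin{proof}
We use the Mellin transform in the form $\widetilde K(w)=\int_0^\infty K(u)u^{3-w}du$. The function $\widetilde K_c$ is holomorphic for $0<\Re w<6$, and $\widetilde K_s$ is holomorphic for $-2<\Re w<4$. Also $\rho(d)=\widetilde K_c(2d+1)/\widetilde K_s(2d+1)$.

\medskip\noindent
\textbf{Step 1: series for the Mellin transforms.} For $m\ge0$, let
\[
\beta_m=\frac{\pi^{2m+1}}{m!}\int_0^1t(1-t^2)^m\sin\pi t\,dt=\frac{\pi^{2m+2}}{2(m+1)!}\int_0^1(1-t^2)^{m+1}\cos\pi t\,dt .
\]
Two integrations by parts in the second expression give $\beta_{m+1}=(4m+6)\beta_m-4\pi^2\beta_{m-1}$, with $\beta_{-1}=0$. Together with the first expression, this shows that
\begin{equation}\label{beta}
\beta_0=1,\qquad\beta_1=6,\qquad\beta_2=60-4\pi^2<20.6,\qquad0<\beta_{m+1}\le\frac{\pi^2}{m+1}\beta_m .
\end{equation}
Put $q=h(1-h)$. By the recurrence, $y(h)=\sum_{m\ge0}\beta_mq^{m+2}/(m+2)!$ solves $y''+4\pi^2y=1$ with $y(0)=y'(0)=0$. Therefore
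\begin{equation}\label{series}
\sin^2\pi h=2\pi^2\sum_{m\ge0}\beta_m\frac{q^{m+2}}{(m+2)!},\qquad
q\sin2\pi h=2\pi\frac{d}{dh}\sum_{m\ge0}(m+2)\beta_m\frac{q^{m+3}}{(m+3)!}.
\end{equation}
The first identity is a case of the classical generating function of the spherical Bessel functions, and the second follows by differentiation.

Write $(z)_m=z(z+1)\cdots(z+m-1)$. Set $e_m=(w+1)_m/(w+5)_{2m}$ for $m\ge0$ and $e_{-1}=(w+3)(w+4)/w$. The beta integral gives
\begin{equation}\label{betaint}
\int_0^1h^{w-3}\frac{q^{m+3}}{(m+3)!}\,dh=\frac{e_m}{(w+1)_4},\qquad m\ge-1,\quad\Re w>0 .
\end{equation}
Define
\[
U(w)=\sum_{m\ge0}\beta_me_{m-1},\qquad\Theta(w)=\sum_{m\ge0}\frac{m+2}2\beta_me_m .
\]
For $\Re w>-1$ and $m\ge0$ we have $|e_m|\le|w+6|^{-m}$. So $U$ and $\Theta$ are holomorphic in this half-plane, apart from a simple pole of $U$ at $0$, and there
\begin{equation}\label{infty}
U(w)=w+O(1),\qquad\Theta(w)=1+O(1/|w|),\qquad |w|\to\infty .
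\end{equation}

Direct integration shows that
\begin{align*}
K_s(u)&=\frac{\pi^2}{u^3}\int_0^1(1-h)\sin(2\pi h)\sin(2\pi uh)\,dh,\\
K_s(u)-K_c(u)&=\frac{2\pi}u\int_0^1\sin^2(\pi h)\sin(2\pi uh)\,dh .
\end{align*}
The integral $\int_0^\infty u^{z-1}\sin(2\pi uh)\,du=\Gamma(z)\sin(\pi z/2)(2\pi h)^{-z}$ converges absolutely for $-1<\Re z<0$. By Fubini's theorem, for $1<\Re w<2$ and $3<\Re w<4$ respectively,
\begin{align*}
\widetilde K_s(w)&=\pi^2(2\pi)^{w-1}\Gamma(1-w)\cos\frac{\pi w}2\int_0^1h^{w-2}q\sin2\pi h\,dh,\\
\widetilde K_s(w)-\widetilde K_c(w)&=-(2\pi)^{w-2}\Gamma(3-w)\cos\frac{\pi w}2\int_0^1h^{w-3}\sin^2\pi h\,dh .
\end{align*}
By \eqref{series} and \eqref{betaint}, with an integration by parts in the first case, these two integrals equal $4\pi(2-w)\Theta/(w+1)_4$ and $2\pi^2U/(w+1)_4$. The reflection formula and analytic continuation now give, for $0<\Re w<4$,
\begin{equation}\label{mellin}
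\widetilde K_s=G\,\Theta,\qquad\widetilde K_s-\widetilde K_c=G\,\frac{(w-1)U}{4\pi^2},\qquad
G(w)=\frac{\pi^3(2\pi)^w\,w(2-w)}{\sin(\pi w/2)\,\Gamma(w+5)} .
\end{equation}

\medskip\noindent
\textbf{Step 2: rational approximation.} In this step $\Re w\ge0$ and $x=|w|^2$. For $0\le a\le b$ we use the inequalities
\[
|w+a|\le|w+b|,\qquad|w+a|\,|w+b|\ge x+ab .
\]
If $w$ is purely imaginary and $m\ge1$, then
\[
|w+2m+5|\,|w+2m+6|\ge x+(2m+5)(2m+6)\ge|w+m+1|^2+49\ge14|w+m+1| .
\]
By the maximum modulus principle, in the whole half-plane,
\begin{equation}\label{ratio}
\Big|\frac{e_{m+1}}{e_m}\Big|=\Big|\frac{w+m+1}{(w+2m+5)(w+2m+6)}\Big|\le\frac1{14},\qquad m\ge1 .
\end{equation}
The first two terms of $U$ and of $\Theta$ add up to
\[
U_0=\frac{(w+1)(w+12)}w,\qquad\Theta_0=\frac{w^2+20w+39}{(w+5)(w+6)} .
\]
For $m\ge2$, \eqref{beta} gives $\beta_{m+1}\le3.3\beta_m$ and $(m+3)\beta_{m+1}\le4.125(m+2)\beta_m$. Hence, by \eqref{ratio},
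\[
|U-U_0|\le\frac{20.6\,|e_1|}{1-3.3/14}\le27|e_1|,\qquad
|\Theta-\Theta_0|\le\frac{41.2\,|e_2|}{1-4.125/14}\le60|e_2| .
\]
Write $U=U_0(1+\varepsilon_1)$ and $\Theta=\Theta_0(1+\varepsilon_2)$. We have $w^2+20w+39=(w+r_-)(w+r_+)$ with $r_\pm=10\pm\sqrt{61}$, so that $r_->2$ and $8r_+>142$. Consequently
\begin{align}
|\varepsilon_1|&\le\frac{27|w|}{|w+5|\,|w+6|\,|w+12|}\le\frac{27}{x+72},\label{eps1}\\
|\varepsilon_2|&\le\frac{60|w+1|\,|w+2|}{|w+7|\,|w+r_-|\,|w+8|\,|w+r_+|}\le\frac{60}{x+142}.\label{eps2}
\end{align}
Both bounds are less than $1/2$. In particular, $\Theta$ has no zero with $\Re w\ge0$.

\medskip\noindent
\textbf{Step 3: the ratio is real only on the real axis.} Let
\begin{equation}\label{Phi}
\Phi(w)=\frac{(w-1)U}{\Theta}=\frac{(w-1)(w+1)(w+5)(w+6)(w+12)}{w(w+r_-)(w+r_+)}\cdot\frac{1+\varepsilon_1}{1+\varepsilon_2}.
\end{equation}
We claim that
\begin{equation}\label{pick}
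\Im\Phi(w)>0\qquad\text{whenever }\Re w\ge0\text{ and }\Im w>0 .
\end{equation}

First take $w=\i\tau$ with $\tau>0$, so that $x=\tau^2$. Multiplying by the conjugate of the denominator shows that $\Phi(\i\tau)$ is a positive multiple of $\i(\Pi_1+\i\Pi_2)(1+\eta)$, where
\[
\Pi_1=3x^2+1983x+14040,\qquad\Pi_2=\tau(x^2+259x-882),\qquad\eta=\varepsilon_1+\bar\varepsilon_2+\varepsilon_1\bar\varepsilon_2 .
\]
By \eqref{eps1} and \eqref{eps2},
\[
|\eta|\le\frac{87x+9774}{(x+72)(x+142)}\le\frac{87}{x+87}.
\]
Moreover $\Pi_1\ge3(x+7)(x+654)$ and $|\Pi_2|\le\tau(x+7)(x+252)$. The arithmetic--geometric mean inequality gives $(x+654)^2\ge1608(x+252)$. Thus
\[
87^2\,\frac{\Pi_2^2}{\Pi_1^2}\le\frac{841\,x(x+252)^2}{(x+654)^2}\le\frac{841}{1608}\,x(x+252)<x(x+174)=(x+87)^2-87^2 .
\]
It follows that $|\eta|\,|\Pi_1+\i\Pi_2|<\Pi_1$. This proves \eqref{pick} on the imaginary axis.

Next, let $\vartheta(w)$ be the argument of $\Phi(w)$ obtained by adding, with the appropriate signs, the principal arguments of the factors in \eqref{Phi}. It is bounded and harmonic in the open first quadrant, and it extends continuously to the boundary except at $0$ and $1$. It equals $\pi$ on $(0,1)$ and $0$ on $(1,\infty)$. On the imaginary axis, $\vartheta(\i\tau)\to\pi/2$ as $\tau\downarrow0$ and $\sin\vartheta(\i\tau)>0$, so $0<\vartheta(\i\tau)<\pi$ by continuity.

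Lindel\"of's maximum principle for bounded harmonic functions allows finitely many exceptional boundary points, here $0$, $1$ and $\infty$. It gives $0\le\vartheta\le\pi$ in the quadrant. As $\vartheta$ is not constant, both inequalities are strict inside, and \eqref{pick} follows.

Since $\Phi(\bar w)=\overline{\Phi(w)}$, the function $\Phi$ is nonreal at every nonreal point with $\Re w\ge0$. Also $\Phi'(w)>0$ for real $w>0$, since otherwise the Taylor expansion at $w$ would contradict \eqref{pick}.

By \eqref{mellin}, $R:=1-\Phi/(4\pi^2)$ equals $\widetilde K_c/\widetilde K_s$ for $0<\Re w<4$. It is strictly decreasing on $(0,\infty)$, and $R(0+)=\infty$ by \eqref{Phi}. Finally $R(4)=0$, because $\widetilde K_s(w)\to\infty$ as $w\uparrow4$ while $\widetilde K_c(w)$ stays bounded. Since $\rho(d)=R(2d+1)$, part (i) is proved.

\medskip\noindent
\textbf{Step 4: proof of (ii).} Let $K=K_c-\theta K_s$. By \eqref{mellin}, $\widetilde K=G\,\Xi$, where
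\[
\Xi=(1-\theta)\Theta-\frac{(w-1)U}{4\pi^2}=\Theta\,(R-\theta).
\]
The function $\Xi$ has a pole at $0$. By Steps 2 and 3, it has no zero in the strip $0\le\Re w\le4$ if $\theta<0$. If $\theta=\rho(d)$, its only zero there is a simple one at $w_0=2d+1$. By \eqref{infty}, $\Xi(w)\sim-w^2/(4\pi^2)$ at infinity. Hence, for some $\epsilon\in(0,1/2)$, there is no further zero in the strip $-\epsilon\le\Re w\le4+\epsilon$. On this wider strip $1/G$ is holomorphic and, by Stirling's formula, of polynomial growth.

Take $\phi\in C_c^\infty(0,\infty)$, subject to $\widetilde\phi(w_0)=0$ if $\theta>0$. Then $\Psi=\widetilde\phi/(G\,\Xi)$ is holomorphic on the wider strip and decays there faster than any power of $|w|$. By Cauchy's theorem,
\[
\omega(r)=\frac1{2\pi}\int_{\mathbb R}\Psi(t+\i\tau)\,r^{4-t-\i\tau}\,d\tau
\]
does not depend on $t\in[-\epsilon,4+\epsilon]$. Therefore $|\omega(r)|\le C\min(r^{4+\epsilon},r^{-\epsilon})$. Fourier inversion gives $\int_0^\infty\omega(r)r^{w-4}\,dr/r=\Psi(w)$ for $\Re w=2$. It follows that
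\[
\phi(u)=\int_0^\infty K(ru)\,\omega(r)\,\frac{dr}r ,
\]
because both sides are continuous and have the same absolutely convergent Mellin transform on that line.

Since $|K(u)|\le C/(1+u^4)$, we have $\int|K(ru)|\,|\mu|(du)\le C\max(1,r^{-4})$. Fubini's theorem therefore applies and gives $\int\phi\,d\mu=0$. If $\theta<0$, this holds for every test function, so $\mu=0$. If $\theta>0$, then $\mu$ vanishes on the kernel of the linear form $\phi\mapsto\int\phi(u)u^{2-2d}du$, and so is a multiple of that form.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
\begin{proof}
\textbf{Covariances.} For $n\ge4j$, put
\[
C_{n,j}=\sum_{k=1}^nX_k\cos\big((k-\tfrac12)\lambda_j\big),\qquad S_{n,j}=\sum_{k=1}^nX_k\sin\big((k-\tfrac12)\lambda_j\big).
\]
This pair is the corresponding pair of coordinates of $Z_n(s)$, rotated through an angle of size $\lambda_j/2\to0$. We may therefore use it in every statement about limit distributions, and $nI_n(\lambda_j)=C_{n,j}^2+S_{n,j}^2$. Its weights satisfy the assumptions of Lemma~\ref{clt}.

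For weights $p$ and $p'$ with zero sum, and $\hat p(\lambda)=\sum_kp_ke^{\i k\lambda}$,
\begin{equation}\label{spectral}
\Cov\Big(\sum_kp_kX_k,\sum_kp'_kX_k\Big)=\Re\int_0^\pi\frac{\hat p(\lambda)\overline{\hat p'(\lambda)}}{2\sin^2(\lambda/2)}\,dF(\lambda).
\end{equation}
Summing geometric series, we find that for $C_{n,j}$ and $S_{n,j}$ the function $\hat p(\lambda)$ equals
\[
\frac{e^{\i(n+1)\lambda/2}\sin(n\lambda/2)}{\sin^2(\lambda/2)-\sin^2(\lambda_j/2)}
\]
multiplied by $\sin(\lambda/2)\cos(\lambda_j/2)$ and by $\i\cos(\lambda/2)\sin(\lambda_j/2)$ respectively. Hence $\Cov(C_{n,i},S_{n,j})=0$.

Let $F_n$ be the image of $dF$ under $\lambda\mapsto u=n\lambda/(2\pi)$. It is a measure on $[0,n/2]$, and
\begin{equation}\label{cov}
\Cov(C_{n,i},C_{n,j})=\frac{n^4}{2\pi^4}\int k_{n,i}^{(c)}k_{n,j}^{(c)}\,dF_n,\qquad
\Cov(S_{n,i},S_{n,j})=\frac{n^4}{2\pi^4}\int k_{n,i}^{(s)}k_{n,j}^{(s)}\,dF_n,
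\end{equation}
where
\[
k_{n,j}^{(c)}(u)=\frac{(\pi/n)^2\sin(\pi u)\cos(\pi j/n)}{\sin(\pi(u-j)/n)\sin(\pi(u+j)/n)},\qquad
k_{n,j}^{(s)}(u)=\frac{\tan(\pi j/n)}{\tan(\pi u/n)}\,k_{n,j}^{(c)}(u).
\]
The angles $\pi(u\pm j)/n$ lie in $[-3\pi/4,3\pi/4]$. Therefore
\begin{equation}\label{kern}
k_{n,j}^{(\bullet)}\to k_j^{(\bullet)}\ \text{ locally uniformly on }[0,\infty),\qquad
|k_{n,j}^{(c)}|\le\frac C{(1+u)^2},\qquad|k_{n,j}^{(s)}|\le\frac C{(1+u)^3}.
\end{equation}
We write
\[
v_n^{(c)}=\Var(C_{n,1}),\qquad v_n^{(s)}=\Var(S_{n,1}),\qquad v_n=v_n^{(c)}+v_n^{(s)}=n\,\E I_n(\lambda_1),
\]
and $\rho_n=v_n^{(c)}/v_n^{(s)}$. The variances are positive because $dF$ is nonzero and absolutely continuous.

\medskip\noindent
\textbf{Condition (iv) implies \eqref{limit}, (i) and (iii).} For each $u>0$ we have $F_n([0,u])/F(2\pi/n)\to u^{3-2d}$. Let $a>a'>3-2d$. Potter's bounds \citep[Theorem 1.5.6]{BGT} and the boundedness of $F$ give $F_n([0,u])\le Cu^{a'}F(2\pi/n)$ for all $u\ge1$ and large $n$. Summing over dyadic intervals,
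\begin{equation}\label{potter}
\int(1+u)^{-a}\,dF_n=O\big(F(2\pi/n)\big)\qquad\text{for every }a>3-2d .
\end{equation}
We can choose $a<4$. Then \eqref{kern} and \eqref{potter} show that the tails of the integrals in \eqref{cov} are uniformly small relative to $F(2\pi/n)$. So the covariance matrix divided by $B_n^2$ converges to $\Omega(d)$.

The sequence $B_n^2$ is regularly varying with index $2d+1>0$, so it diverges. Lemma~\ref{clt} gives \eqref{limit}, and hence (i). Since $v_n/B_n^2$ has a positive limit, (iii) holds with the same $d$.

\medskip\noindent
\textbf{Consequences of (i) and (ii).} Under either condition, $(C_{n,1},S_{n,1})/b_n$ is tight. Suppose that $v_n/b_n^2\to\infty$ along a subsequence. Then $(C_{n,1},S_{n,1})/\sqrt{v_n}\to0$ in probability along it, whereas Lemma~\ref{clt} gives a nonzero Gaussian limit along a further subsequence. Thus $v_n=O(b_n^2)$.

Let $(x,y)$ be any limit point of $(v_n^{(c)},v_n^{(s)})/b_n^2$. By Lemma~\ref{clt}, the limit law is $\mathcal N(0,{\rm diag}(x,y))$ under (i), and that of $xQ_1+yQ_2$ under (ii). The mean and variance of $xQ_1+yQ_2$ determine the unordered pair $\{x,y\}$. In particular this variable has the law of a multiple of $\chi^2(1)$ exactly when $xy=0$. So (i) implies (ii).

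Under (ii), it also follows that $v_n/b_n^2$ has a finite positive limit. This gives the last assertion of the theorem once (iv) is proved. Moreover, for some $\theta\in(0,\infty)$,
\begin{equation}\label{two}
\text{every limit point of $(\rho_n)$ in $[0,\infty]$ belongs to }\{\theta,1/\theta\}.
\end{equation}
It remains to deduce (iv) from \eqref{two}, and from (iii). From now on we assume one of these two conditions.

\medskip\noindent
\textbf{Limits of the rescaled spectrum.} Define
\[
H_n=\int\frac{dF_n}{1+u^4},\qquad N_n=\frac{n^4H_n}{2\pi^4},\qquad\nu_n(du)=\frac{F_n(du)}{H_n(1+u^4)}.
\]
By \eqref{cov} and \eqref{kern}, $v_n\le CN_n$. The $\nu_n$ are probability measures on the compact space $[0,\infty]$. Consider any subsequence along which they converge weakly, to $\nu$ say. Let $\mu(du)=(1+u^4)\nu(du)$ on $[0,\infty)$, and
\[
L_\bullet(r)=\int_{[0,\infty)}K_\bullet(ru)\,\mu(du),\qquad r>0 .
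\]
Since $K_\bullet(u)\le C/(1+u^4)$, dominated convergence gives
\begin{equation}\label{ends}
\lim_{r\to0}r^4L_s(r)=0,\qquad\lim_{r\to\infty}L_c(r)=0,\qquad\lim_{r\to\infty}L_s(r)=\pi^2\nu(\{0\}).
\end{equation}

Let $l=l(n)$ be integers with $l/n\to r\in(0,\infty)$. By \eqref{cov},
\[
\frac{v_l^{(\bullet)}}{N_n}=\Big(\frac ln\Big)^4\int k_{l,1}^{(\bullet)}(lu/n)^2\,(1+u^4)\,\nu_n(du).
\]
By \eqref{kern}, the integrands are uniformly bounded and converge locally uniformly. In the sine case they are also uniformly $O((1+u)^{-2})$. Hence, along the subsequence,
\begin{equation}\label{pass}
\frac{v_l^{(s)}}{N_n}\to r^4L_s(r),\qquad\text{and, if }\nu(\{\infty\})=0,\qquad\frac{v_l^{(c)}}{N_n}\to r^4L_c(r).
\end{equation}

\emph{There is no mass at infinity.} Fix $r\in(0,1)$ and let $m=[rn]\ge4$. For $m<l\le2m$, \eqref{spectral} gives
\[
v_l^{(c)}=\frac12\int_0^\pi\frac{\sin^2(l\lambda/2)\cos^2(\pi/l)}{(\sin^2(\lambda/2)-\sin^2(\pi/l))^2}\,dF\ge4\int_{2\pi/m}^\pi\frac{\sin^2(l\lambda/2)}{\lambda^4}\,dF .
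\]
For $2\pi/m\le\lambda\le\pi$,
\[
\frac1m\sum_{l=m+1}^{2m}\sin^2(l\lambda/2)\ge\frac12-\frac1{2m\sin(\lambda/2)}\ge\frac14 .
\]
So some $l\in(m,2m]$ satisfies
\[
v_l^{(c)}\ge\int_{2\pi/m}^\pi\lambda^{-4}\,dF\ge\frac{N_n}8\,\nu_n\big([n/m,\infty]\big).
\]
Pass to a further subsequence along which $l/n\to r'\in[r,2r]$. The portmanteau theorem gives $\nu(\{\infty\})\le8\liminf v_l^{(c)}/N_n$.

Under \eqref{two}, we have $v_l^{(c)}\le Cv_l^{(s)}$, so $\nu(\{\infty\})\le C(r')^4L_s(r')$ by \eqref{pass}. Under (iii), we have $v_l\sim(r')^{2d+1}v_n$, so $\nu(\{\infty\})\le C(r')^{2d+1}$. The constants do not depend on $r$. Letting $r\to0$ and using \eqref{ends}, we obtain $\nu(\{\infty\})=0$. Both limits in \eqref{pass} therefore hold.

\emph{There is no mass at zero.} Under \eqref{two}, we get from \eqref{pass} that
\begin{equation}\label{comparable}
C^{-1}L_s(r)\le L_c(r)\le CL_s(r),\qquad r>0 .
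\end{equation}
Under (iii), we get instead
\begin{equation}\label{power}
L_c(r)+L_s(r)=r^{2d-3}\big(L_c(1)+L_s(1)\big),\qquad r>0 .
\end{equation}
In both cases \eqref{ends} yields $\nu(\{0\})=0$. Thus $\nu$ is a probability measure on $(0,\infty)$.

\medskip\noindent
\textbf{Identification of the limit under (iii).} The integral $\int_0^\infty(K_c+K_s)(ru)u^{2-2d}du$ is a positive multiple of $r^{2d-3}$. By \eqref{power}, there is a constant $\gamma$ such that $\mu(du)-\gamma u^{2-2d}du$ satisfies the assumptions of Proposition~\ref{unique}(ii) with $\theta=-1$. Hence $\mu(du)=\gamma u^{2-2d}du$.

\medskip\noindent
\textbf{Identification of the limit under \eqref{two}.} We first show that $L_s(1)>0$. Otherwise $\mu$ is carried by the zeros $\{2,3,\ldots\}$ of $K_s$. Since $K_c(u)=u^2K_s(u)$, this gives $L_c(r)\ge4r^2L_s(r)$. By \eqref{comparable}, $L_s(r)=0$ for all large $r$. Taking $r$ irrational gives $\mu=0$, a contradiction.

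By \eqref{pass}, both $\rho_n$ and $\rho_{n+1}$ therefore tend to $L_c(1)/L_s(1)$ along the subsequence. Every subsequence has a further one along which $\nu_n$ converges, so $\rho_{n+1}-\rho_n\to0$ along the full sequence. Together with \eqref{two}, this shows that $\rho_n$ converges in $(0,\infty)$.

By Proposition~\ref{unique}(i), the limit is $\rho(d)$ for a unique $d\in(-1/2,3/2)$. Then \eqref{pass} gives $L_c=\rho(d)L_s$ for every limit measure. Proposition~\ref{unique}(ii) gives $\mu(du)=\gamma u^{2-2d}du$.

\medskip\noindent
\textbf{Conclusion.} In both cases $d$ does not depend on the subsequence, and $\gamma>0$ is determined by the total mass of $\nu$. So the full sequence $\nu_n$ converges, and
\[
\frac{F(2\pi u/n)}{H_n}\to\frac{\gamma\,u^{3-2d}}{3-2d},\qquad u>0 .
\]
By monotonicity the convergence is locally uniform in $u$. Taking $n=[2\pi/\lambda]$, we obtain $F(u\lambda)/F(\lambda)\to u^{3-2d}$ as $\lambda\downarrow0$, which is (iv).
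\end{proof}

\subsection{Proof of Proposition \ref{test}}
\begin{proof}
We use the identities
\begin{equation}\label{vario}
V(h):=\Var(X_h-X_0)=\int_0^\pi\frac{1-\cos h\lambda}{\sin^2(\lambda/2)}\,dF,\qquad
\hat\sigma_n^2=\frac1{2n^2}\sum_{k,l=1}^n(X_k-X_l)^2 ,
\end{equation}
and $n\sum_{j\le s}I_n(\lambda_j)=\|Z_n(s)\|^2$.

\medskip\noindent
\textbf{Proof of Part 1.} If $d<1/2$, then $\int\lambda^{-2}dF<\infty$. Applying the filter $(1-e^{-\i\lambda})^{-1}$, we can write $Y_t=W_t-W_{t-1}$, where $W_t=W_0\circ\mathcal T^t$ is centred, square integrable and nonzero. Then $X_t-W_t$ does not depend on $t$. The ergodic theorem gives $\hat\sigma_n^2\to\E W_0^2>0$ and $D_n\to0$ in probability. Since $B_n^2\log n/n^2\to0$, \eqref{limit} yields $\tilde Q_n(s)\overset{P}{\to}0$.

If $d>1/2$, then \eqref{vario} and \eqref{potter} with $a=2$ give
\[
\E\hat\sigma_n^2\le\max_{h\le n}V(h)\le Cn^2\int(1+u)^{-2}dF_n=O(B_n^2/n^2).
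\]
By \eqref{limit}, $\tilde Q_n(s)\ge\log n\,\|Z_n(s)\|^2/(n^2\hat\sigma_n^2)\overset{P}{\to}\infty$.

\medskip\noindent
\textbf{Proof of Part 2.} Here $F(\lambda)\sim(c/2)\lambda^2\log^\kappa(1/\lambda)$. So \eqref{limit} holds with $d=1/2$ and $B_n^2\sim2cn^2\log^\kappa n$.

In \eqref{vario}, the ranges $\lambda<1/h$ and $\lambda>\epsilon$ contribute $O(\log^\kappa h)$ and $O(1)$. Between them the integrand with respect to $d\lambda$ is
\[
4c(1-\cos h\lambda)\,\lambda^{-1}\log^\kappa(1/\lambda),
\]
up to a factor that is uniformly close to one for small $\epsilon$. By the second mean value theorem, the cosine term in this expression contributes $O(\log^\kappa h)$. Hence
\begin{equation}\label{Vlog}
V(h)\sim\frac{4c}{\kappa+1}\log^{\kappa+1}h .
\end{equation}

We next treat the sample variance; see \citet{DK} for related laws of large numbers with i.i.d.\ innovations. Let $\zeta_n(x,y)=(X_{\lceil nx\rceil}-X_{\lceil ny\rceil})/\sqrt{V(n)}$, so that $2\hat\sigma_n^2/V(n)=\int_{[0,1]^2}\zeta_n^2$. For distinct $x,y,x',y'$, polarization and \eqref{Vlog} show that the covariance matrix of $(\zeta_n(x,y),\zeta_n(x',y'))$ tends to the identity. By Lemma~\ref{clt}, this pair converges to two independent standard normal variables.

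Fix $A>0$. Bounded convergence of the first two moments shows that $\int\min(\zeta_n^2,A)$ converges in $L^2$ to $\E\min(Q_0,A)$. By \eqref{Vlog}, $\E\int\zeta_n^2\to1$, so the nonnegative remainder has mean tending to $1-\E\min(Q_0,A)$. Letting $A\to\infty$, we obtain
\begin{equation}\label{lln}
2\hat\sigma_n^2/V(n)\to1\qquad\text{in }L^1 .
\end{equation}

With $m=[\sqrt n\,]$, \eqref{Vlog} also gives
\[
\Var(D_n)=\frac1{m^2}\sum_{k,l=1}^m\big[V(n-m+k-l)-V(|k-l|)\big]\sim(1-2^{-\kappa-1})V(n).
\]
The weights of $D_n$ satisfy $|\hat p(\lambda)|\le\min(2,n\lambda)$. By \eqref{spectral}, \eqref{kern} and \eqref{potter},
\[
|\Cov(D_n,C_{n,j})|+|\Cov(D_n,S_{n,j})|\le Cn^3\int(1+u)^{-3}dF_n=O(n\log^\kappa n)=o\big(B_n\sqrt{V(n)}\big).
\]
By Lemma~\ref{clt}, $D_n/\sqrt{V(n)}$ and $Z_n(s)/B_n$ converge jointly to independent centred Gaussian limits, with variance $1-2^{-\kappa-1}$ and covariance matrix $\Omega(1/2)$. The result follows from \eqref{lln}, Slutsky's theorem and the limit $2B_n^2\log n/(n^2V(n))\to\kappa+1$.
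\end{proof}

\end{document}
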